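\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}(\kappa)}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[A short analysis of multigrid for CR with jump coefficients]
{A short analysis of a multigrid preconditioner for the Crouzeix--Raviart
discretization with jump coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of Zhu's estimates for the multigrid
$V$-cycle with Gauss--Seidel smoothing and conforming coarse spaces, applied to
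the linear Crouzeix--Raviart discretization of a diffusion problem in two or
three dimensions. The coefficient is positive and constant on the elements of a
fixed initial triangulation, which is refined uniformly $L\ge1$ times. Except for
at most one eigenvalue per floating subdomain, the spectrum of the preconditioned
operator lies in $[cL^{-2},1]$, with $c>0$ independent of $L$ and of the
coefficient. The proof rests on the energy orthogonality of the differences of
successive Crouzeix--Raviart interpolants. It needs no weighted $L^2$ projection,
no Sobolev or trace inequality, and no Xu--Zikatanov identity.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper concerns multigrid preconditioning for the piecewise linear
Crouzeix--Raviart (CR) discretization of the diffusion problem
\begin{equation}\label{eq:model}
  -\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad
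  u=0\ \text{ on }\partial\Omega,
\end{equation}
with $f\in L^2(\Omega)$. The bounded polygonal or polyhedral domain
$\Omega\subset\mathbb{R}^d$, $d=2,3$, is partitioned into connected open
polygonal or polyhedral subdomains $\Omega_1,\dots,\Omega_M$, and $\kappa$ has an
arbitrary constant value $\kappa_m>0$ on $\Omega_m$. We write
$\cJ=\max_m\kappa_m/\min_m\kappa_m$. A subdomain is \emph{floating} if
$\partial\Omega_m\cap\partial\Omega$ has $(d-1)$-dimensional measure zero, and
$m_0$ is the number of floating subdomains.

Solvers for the CR system also serve mixed methods \cite{AB} and discontinuous
Galerkin methods \cite{AHZZ}. Multilevel and Schwarz preconditioners for it were
developed by Oswald \cite{Oswald} and, for jump coefficients, by Sarkis
\cite{Sarkis}. For conforming elements, Xu and Zhu \cite{XuZhu} showed that the
jumps spoil only a few eigenvalues of the multigrid preconditioned system.
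Results of this kind for CR elements are given in \cite{AHZZ,WCH}.

Zhu \cite{Zhu} analyzed the $V$-cycle $B$ that smooths in the CR space and then
descends through the conforming spaces; see also the announcement \cite{AHZZ2}.
Let $A$ be the CR operator after $L\ge 1$ uniform refinements of a fixed
triangulation that resolves $\kappa$. Theorems 3.6 and 3.7 of \cite{Zhu} bound the
condition number and the effective condition number
(Definition~\ref{def:eff}) by
\begin{equation}\label{eq:zhu}
  \cK(BA)\le 1+C_0\cJ L^2,\qquad \cK_{m_0}(BA)\le C_1^2L^2 .
\end{equation}
The second bound is the main result, since it governs the asymptotic rate of the
preconditioned conjugate gradient (PCG) method. The proof in \cite{Zhu} combines
three imported results: the Xu--Zikatanov identity \cite{XZ},
Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions \cite{Brenner},
and the estimates for an interpolation operator constructed in the appendix of
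\cite{AHZZ}. The last of these carries the main difficulty. It is a nonconforming
counterpart of the weighted $L^2$ estimates of Bramble and Xu \cite{BX}, whose
logarithmic factor comes from a discrete Sobolev inequality. Later work on
conforming elements relies on the same tools \cite{KXZ,HL}.

We prove \eqref{eq:zhu}, and the resulting PCG estimate, without any of the three.
The idea is to interpolate a CR function into the CR spaces of the coarser meshes
by keeping its face means. These spaces do not occur in the algorithm, but the
differences of successive interpolants are orthogonal in energy for every
$\kappa$. Making the interpolants continuous is harmless except along the wire
basket of the initial mesh. That set has codimension two, so on every finer level
each difference contributes there at most a constant times its own energy norm.
The Cauchy--Schwarz inequality then gives one factor $L$, and a summation by parts
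over the levels of the $V$-cycle gives the other. The argument is the same for
$d=2$ and $d=3$. It also improves the first bound in \eqref{eq:zhu} to
$O(L(L+\cJ))$.

The individual devices are known. The gradient property of the CR interpolant
goes back to \cite{CR}, and related multilevel uses of face means appear in
\cite{Oswald,Sarkis}. Carstensen and Hellwig \cite{CH} prove a discrete
Poincar\'e inequality by telescoping over refinements, and compose CR
interpolation with a choice of nodal values. Taking nodal values from the side
with the largest coefficient is standard \cite{DSW,KXZ}, and so is setting them
to zero on the wire basket \cite{BX}. Logarithms arise from sums of
scale-invariant terms in the theory of hierarchical bases \cite{Yserentant}. The
summation by parts is a form of the argument of Bramble, Pasciak, Wang and Xu
\cite{BPWX}. Our contribution is to combine these so that orthogonality takes the
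place of the weighted approximation theory.

Section~\ref{sec:prelim} sets up the spaces, recalls the PCG bound and constructs
the interpolants. Section~\ref{sec:mg} describes the $V$-cycle and proves the
theorems. For numerical experiments we refer to \cite{Zhu}.

We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. All
constants depend only on the initial triangulation, which is fixed as in
\cite{Zhu}, and on the regularity of its refinements. They are independent of $L$
and of the values $\kappa_m$.

\section{Preliminaries}
\label{sec:prelim}

\subsection*{Finite Element Spaces}
Let $\cT_0$ be a conforming simplicial triangulation of $\Omega$ such that
$\kappa$ has a constant value $\kappa_T$ on each element $T$. We call its
elements \emph{coarse}. Its uniform refinements $\cT_1,\dots,\cT_L$, $L\ge1$, are
nested, shape regular and quasi-uniform. Thus the largest diameter $h_l$ in
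$\cT_l$ satisfies $h_l\simeq2^{-l}h_0$, and $|T|\simeq h_l^d$ for $T\in\cT_l$.
Elements are closed, and faces have dimension $d-1$. The \emph{skeleton} of an
element is the union of its vertices if $d=2$, and of its edges if $d=3$. The
\emph{wire basket} $W$ is the union of the skeletons of the coarse elements.

Let $D_l$ be the space of functions that are linear on each element of $\cT_l$,
with no continuity required. Values of $w\in D_l$ on $T$ always refer to the
linear function $w|_T$. The conforming space is $V_l=D_l\cap H_0^1(\Omega)$. The
CR space $V_l^{CR}\subset D_l$ consists of the functions whose mean over each
face, which is their value at its barycenter, is the same from both sides and is
zero on $\partial\Omega$. These means are its degrees of freedom. We put
$V_{L+1}=V_L^{CR}$, $\cT_{L+1}=\cT_L$ and $h_{L+1}=h_L$, so that
$V_0\subset\dots\subset V_{L+1}$.

For $v,w\in D_L$ let
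\[
  a_h(v,w)=\sum_{T\in\cT_L}\int_T\kappa\,\nabla v\cdot\nabla w\,dx,\qquad
  \|w\|_A^2=a_h(w,w),
\]
and let $\|w\|_{A,\omega}$ be the same seminorm taken over a set $\omega$ of
elements. Define $A_l:V_l\to V_l$ by $(A_lv,w)=a_h(v,w)$, and let $Q_l$ be the
$L^2$ projection onto $V_l$. With $A=A_{L+1}$, the CR discretization of
\eqref{eq:model} is $Au=Q_{L+1}f$.

On $D_l$ we use the norm
\[
  \tn{w}_l^2=h_l^{d-2}\sum_{T\in\cT_l}\kappa_T\max_T|w|^2 .
\]
Since $|\nabla w|\lesssim h_l^{-1}\max_T|w|$ on $T$, and each element has a
bounded number of children,
\begin{equation}\label{eq:inv}
  \|w\|_A\lesssim\tn{w}_l,\qquad \tn{w}_{l+1}\lesssim\tn{w}_l
  \qquad(w\in D_l,\ 0\le l\le L).
\end{equation}

\subsection*{PCG Convergence}
Let $B$ be a symmetric positive definite preconditioner, and let
$0<\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $BA$.

\begin{definition}[\cite{XuZhu}]\label{def:eff}
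The \emph{$m$-th effective condition number} of $BA$ is
$\cK_m(BA)=\lambda_N/\lambda_{m+1}$. The condition number is $\cK(BA)=\cK_0(BA)$.
\end{definition}

If $K>1$, $K\ge\cK_m(BA)$ and $k\ge m$, the PCG iterates $u_k$ satisfy the
classical bound \cite[Section 13.2]{Axelsson}
\begin{equation}\label{eq:cg}
  \|u-u_k\|_A\le2\,(\cK(BA)-1)^m
  \Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^{k-m}\|u-u_0\|_A .
\end{equation}
Indeed, $\|u-u_k\|_A\le\max_i|q(\lambda_i)|\,\|u-u_0\|_A$ for every polynomial $q$
of degree at most $k$ with $q(0)=1$. One takes $\prod_{j\le m}(1-t/\lambda_j)$
times the normalized Chebyshev polynomial of degree $k-m$ for
$[\lambda_N/K,\lambda_N]$.

\subsection*{Two Interpolation Operators}
Call a set $\omega\subset\cT_l$ \emph{connected} if any two of its elements are
joined by a chain in $\omega$ whose consecutive elements share a face. The
elements that meet a connected open subset of $\Omega$ form a connected set,
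because removing the skeletons does not disconnect an open set. The following
observation is our only tool for bounding values by gradients.

\begin{lemma}\label{lm:chain}
Let $\omega\subset\cT_l$ be connected with $\#\omega\lesssim1$, and let
$w\in D_l$ be continuous at the barycenter of each face shared by two elements of
$\omega$. If $c$ lies between the smallest and the largest value of $w$ on
$\omega$, then
\[
  h_l^{d-2}\kappa_T\max_T|w-c|^2\lesssim
  \frac{\kappa_T}{\min_{\omega}\kappa}\,\|w\|_{A,\omega}^2
  \qquad\text{for all }T\in\omega .
\]
\end{lemma}

\begin{proof}
The values of $w$ on $T'\in\omega$ form an interval of length at most
$h_l|\nabla(w|_{T'})|$, and the intervals of two elements that share a face
intersect. Their union is therefore an interval containing $c$, so
$\max_T|w-c|\le h_l\sum_{T'\in\omega}|\nabla(w|_{T'})|$. Square this and use
$|T'|\simeq h_l^d$.
\end{proof}

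Let $v\in V_{L+1}$. Each face of $\cT_l$ is a union of faces of $\cT_L$, so $v$
has a single mean over it, which is zero on $\partial\Omega$. For $0\le l\le L$,
let $p_l\in V_l^{CR}$ be the function with these face means. Then $p_L=v$. We set
\[
  w_0=p_0,\qquad w_l=p_l-p_{l-1}\quad(1\le l\le L),\qquad
  \mu(v)=\sum_{l=0}^L\tn{w_l}_l .
\]

Let $\omega_m$ be the set of coarse elements that meet $\Omega_m$. It is
connected, and $\kappa=\kappa_m$ on it. Choose a face $F_m$ of one of its
elements, lying on $\partial\Omega$ if $\Omega_m$ is not floating, and put
\[
  \widetilde V=\Big\{v\in V_{L+1}:\int_{F_m}v\,ds=0,\ m=1,\dots,M\Big\}.
\]
The conditions on $\partial\Omega$ hold automatically, so $\widetilde V$ has
codimension at most $m_0$.

\begin{lemma}\label{lm:cr}
We have $\mu(v)^2\lesssim(L+\cJ)\|v\|_A^2$ for $v\in V_{L+1}$, and
$\mu(v)^2\lesssim L\|v\|_A^2$ for $v\in\widetilde V$.
\end{lemma}

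\begin{proof}
Let $T\in\cT_l$, and apply the divergence theorem to $v-p_l$ on the elements of
$\cT_L$ in $T$. The terms from faces inside $T$ cancel, and $v-p_l$ has mean zero
on each face of $T$. Hence the piecewise gradient of $v-p_l$ has mean zero on
$T$. As $\kappa$ is constant on $T$, the function $v-p_l$ is $a_h$-orthogonal to
$D_l$. It follows that $w_l$ is orthogonal to $D_{l-1}$ for $l\ge1$, and so
\begin{equation}\label{eq:orth}
  \sum_{l=0}^L\|w_l\|_A^2=\|v\|_A^2 .
\end{equation}

For $l\ge1$, the function $w_l$ has mean zero on the faces of each
$K\in\cT_{l-1}$. Lemma~\ref{lm:chain}, applied with $c=0$ to the children of each
$K$, gives $\tn{w_l}_l\lesssim\|w_l\|_A$. By \eqref{eq:orth} and the
Cauchy--Schwarz inequality,
\[
  \mu(v)\lesssim\tn{p_0}_0+\sqrt L\,\|v\|_A .
\]

The function $p_0$ has mean zero on boundary faces. Lemma~\ref{lm:chain} with
$\omega=\cT_0$ and $c=0$ therefore gives $\tn{p_0}_0^2\lesssim\cJ\|p_0\|_A^2$. If
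$v\in\widetilde V$, we can apply it to each $\omega_m$ instead, and obtain
$\tn{p_0}_0^2\lesssim\|p_0\|_A^2$. Finally, $\|p_0\|_A\le\|v\|_A$ by
\eqref{eq:orth}.
\end{proof}

Next we make the $p_l$ continuous. For each vertex $z$ of $\cT_l$, choose among
the elements containing $z$ an element $T_z$ with the largest $\kappa$. Define
$v_l\in V_l$, $0\le l\le L$, by
\[
  v_l(z)=
  \begin{cases}
    0,& z\in W\cup\partial\Omega,\\
    p_l|_{T_z}(z),&\text{otherwise},
  \end{cases}
\]
and put $v_{L+1}=v$.

\begin{lemma}\label{lm:conf}
For every $v\in V_{L+1}$,
\[
  \|v_l\|_A\lesssim\mu(v)\quad(0\le l\le L+1),\qquad
  \tn{v_l-v_{l-1}}_l\lesssim\mu(v)\quad(1\le l\le L+1).
\]
\end{lemma}

\begin{proof}
Since $p_l=w_0+\dots+w_l$, \eqref{eq:inv} gives $\|p_l\|_A\lesssim\mu(v)$. It
suffices to prove
\begin{equation}\label{eq:close}
  \tn{p_l-v_l}_l\lesssim\mu(v)\qquad(0\le l\le L).
\end{equation}
Both claims then follow from \eqref{eq:inv}, because $v_l=p_l+(v_l-p_l)$ and
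\[
  v_l-v_{l-1}=(v_l-p_l)+w_l+(p_{l-1}-v_{l-1})
\]
for $l\le L$, while $v_{L+1}=p_L$.

On $T\in\cT_l$, the maximum of $|p_l-v_l|$ is attained at a vertex $z$. There are
three cases.

(a) If $z\in\Omega\setminus W$, then $z$ is interior to a coarse element or to a
face between two coarse elements. A small ball about $z$ thus splits into two
half balls, on each of which $\kappa$ is constant. Let $\omega$ be the set of
elements $T'\ni z$ with $\kappa_{T'}\ge\kappa_T$. These are the elements that meet
the ball, or those that meet one of the open half balls. So $\omega$ is
connected, and it contains $T$ and $T_z$.

(b) If $z\in\partial\Omega\setminus W$, then $z$ is interior to a boundary face of
the coarse element containing $T$. Let $\omega$ be the set of elements $T'\ni z$
in that coarse element. They cover a half ball, so $\omega$ is connected. One of
them has a face on $\partial\Omega$, at whose barycenter $p_l$ vanishes.

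In both cases $v_l(z)$ is a value of $p_l$ on $\omega$, and
$\min_\omega\kappa=\kappa_T$. Lemma~\ref{lm:chain} gives
$h_l^{d-2}\kappa_T\max_T|p_l-v_l|^2\lesssim\|p_l\|_{A,\omega}^2$, where all
elements of $\omega$ touch $T$.

(c) If $z\in W$, then $v_l(z)=0$ and so $\max_T|p_l-v_l|\le\max_T|p_l|$.

Let $\chi_l\in D_l$ be $1$ on the elements that touch $W$ and $0$ on the others.
Summing over $T$, we get
\begin{equation}\label{eq:split}
  \tn{p_l-v_l}_l\lesssim\|p_l\|_A+\tn{\chi_lp_l}_l
  \le\|p_l\|_A+\sum_{k=0}^l\tn{\chi_lw_k}_l .
\end{equation}
Now let $K\in\cT_k$ with $k\le l$. The set $W\cap K$ lies in the skeleton of $K$,
whose $h_l$-neighborhood has volume $\lesssim h_k^{d-2}h_l^2$. The number of
elements of $\cT_l$ in $K$ that touch $W$ is therefore
$\lesssim(h_k/h_l)^{d-2}$, and
\[
  \tn{\chi_lw_k}_l^2\lesssim
  h_l^{d-2}\sum_{K\in\cT_k}\Big(\frac{h_k}{h_l}\Big)^{d-2}\kappa_K\max_K|w_k|^2
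  =\tn{w_k}_k^2 .
\]
Inserting this into \eqref{eq:split} proves \eqref{eq:close}.
\end{proof}

\section{A Multigrid Preconditioner}
\label{sec:mg}

For $1\le l\le L+1$, let $\phi_l^1,\dots,\phi_l^{n_l}$ be the nodal basis of
$V_l$, in any order. A Gauss--Seidel step for $A_lw=g$ along a basis function
$\phi$ is the update
\[
  w\leftarrow w+\frac{(g,\phi)-a_h(w,\phi)}{a_h(\phi,\phi)}\,\phi .
\]
The preconditioner of \cite{Zhu} is the operator $B=B_{L+1}$ defined as follows.

\begin{algorithm}[$V$-cycle]\label{alg:v}
Set $B_0=A_0^{-1}$. For $l\ge1$ and $g\in V_l$, start from $w=0$ and obtain
$B_lg$ as the final value of $w$:
\begin{enumerate}
  \item perform Gauss--Seidel steps along $\phi_l^1,\dots,\phi_l^{n_l}$;
  \item update $w\leftarrow w+B_{l-1}Q_{l-1}(g-A_lw)$;
  \item perform Gauss--Seidel steps along $\phi_l^{n_l},\dots,\phi_l^1$.
\end{enumerate}
\end{algorithm}

Let $P_l^i$ and $P_0$ be the $a_h$-orthogonal projections of $V_{L+1}$ onto
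$\operatorname{span}\{\phi_l^i\}$ and $V_0$, and put
\[
  S_0=I-P_0,\qquad S_l=(I-P_l^{n_l})\cdots(I-P_l^1),\qquad
  E=S_0S_1\cdots S_{L+1}.
\]
A Gauss--Seidel step multiplies the error by $I-P_l^i$, and the coarse solve
multiplies it by $S_0=S_0^*S_0$, where $*$ denotes the $a_h$-adjoint. The way up
repeats the steps of the way down in reverse order. Hence $I-BA=E^*E$. In
particular $BA$ is $a_h$-self-adjoint, and
\begin{equation}\label{eq:energy}
  a_h(BAv,v)=\|v\|_A^2-\|Ev\|_A^2,\qquad \lambda_N\le1 .
\end{equation}

The next lemma bounds the change made by one sweep, and the residual it leaves,
in terms of the energy it removes.

\begin{lemma}\label{lm:sweep}
Let $0\le l\le L+1$, $e\in V_{L+1}$ and
$\delta=(\|e\|_A^2-\|S_le\|_A^2)^{1/2}$. Then
\[
  \|e-S_le\|_A\lesssim\delta,\qquad
  |a_h(S_le,w)|\lesssim\delta\,\tn{w}_l\quad\text{for all }w\in V_l .
\]
\end{lemma}

\begin{proof}
For $l=0$ we have $\|e-S_0e\|_A=\delta$ and $a_h(S_0e,w)=0$. Let $l\ge1$. At most
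$d+1$ basis functions are nonzero on any element. If $x_i$ and $y_i$ are
multiples of $\phi_l^i$, the Cauchy--Schwarz inequality on each element therefore
gives
\begin{equation}\label{eq:overlap}
  \sum_{i,j}|a_h(x_j,y_i)|\le(d+1)
  \Big(\sum_j\|x_j\|_A^2\Big)^{1/2}\Big(\sum_i\|y_i\|_A^2\Big)^{1/2}.
\end{equation}
Let $x_i=P_l^i(e-x_1-\dots-x_{i-1})$ be the successive corrections. Then
$e-S_le=\sum_ix_i$, and $\delta^2=\sum_i\|x_i\|_A^2$ by Pythagoras. The first
bound is \eqref{eq:overlap} with $y_i=x_i$.

For the second, let $w=\sum_iy_i$ be the nodal expansion. Its coefficients are
values of $w$, so $\sum_i\|y_i\|_A^2\lesssim\tn{w}_l^2$. The error after step $i$
is $S_le+\sum_{j>i}x_j$, and it is orthogonal to $y_i$. Thus
$a_h(S_le,w)=-\sum_i\sum_{j>i}a_h(x_j,y_i)$, and \eqref{eq:overlap} applies again.
\end{proof}

Both theorems follow from one inequality.

\begin{proposition}\label{prop:main}
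For every $v\in V_{L+1}$,
\[
  \|v\|_A^2\lesssim\sqrt L\;\mu(v)\;a_h(BAv,v)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $e_{L+2}=v$, and for $l=L+1,\dots,0$ let $e_l=S_le_{l+1}$ and
$\delta_l=(\|e_{l+1}\|_A^2-\|e_l\|_A^2)^{1/2}$. Then $e_0=Ev$, so
$\sum_l\delta_l^2=a_h(BAv,v)$ by \eqref{eq:energy}. Take the functions $v_l$ of
Lemma~\ref{lm:conf}. Since $e_{L+2}=v_{L+1}=v$ and $a_h(e_0,v_0)=0$, summation by
parts gives
\[
  \|v\|_A^2=\sum_{l=0}^{L+1}a_h(e_{l+1}-e_l,v_l)
  +\sum_{l=1}^{L+1}a_h(e_l,v_l-v_{l-1}).
\]
By Lemmas~\ref{lm:sweep} and~\ref{lm:conf}, each term with index $l$ is
$\lesssim\delta_l\,\mu(v)$. It remains to note that
$\sum_l\delta_l\le\sqrt{L+2}\;a_h(BAv,v)^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:cond}
In the setting of Section~\ref{sec:prelim}, the preconditioner $B$ of
Algorithm~\ref{alg:v} is symmetric positive definite, and
$\cK(BA)\lesssim L(L+\cJ)$. There is a constant $C_0\ge1$, independent of $\kappa$
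and $L$, such that
\[
  \|I-BA\|_A\le1-\frac1{1+C_0\cJ L^2},\qquad \cK(BA)\le1+C_0\cJ L^2 .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:main} and the first bound in Lemma~\ref{lm:cr} give
\[
  \|v\|_A^2\lesssim L(L+\cJ)\,a_h(BAv,v)\qquad(v\in V_{L+1}).
\]
So $\lambda_1>0$ and $\lambda_1^{-1}\lesssim L(L+\cJ)\le2\cJ L^2$. Since
$\lambda_N\le1$, we have $\cK(BA)\le\lambda_1^{-1}$ and
$\|I-BA\|_A=1-\lambda_1$.
\end{proof}

\begin{theorem}\label{thm:eff}
In the same setting, let $m_0$ be the number of floating subdomains. There is a
constant $C_1>1$, independent of $\kappa$ and $L$, such that
\[
  \cK_{m_0}(BA)\le C_1^2L^2 .
\]
For all $k\ge0$, the PCG iterates satisfy
\[
  \|u-u_k\|_A\le2\big(C_0\cJ L^2\big)^{m_0}
  \Big(\frac{C_1L-1}{C_1L+1}\Big)^{k-m_0}\|u-u_0\|_A .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:main} and the second bound in Lemma~\ref{lm:cr} give
\[
  \|v\|_A^2\le C_1^2L^2\,a_h(BAv,v)\qquad(v\in\widetilde V)
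\]
for some $C_1>1$. As $\widetilde V$ has codimension at most $m_0$, it contains a
nonzero combination of the first $m_0+1$ eigenvectors of $BA$. Hence
$\lambda_{m_0+1}\ge(C_1L)^{-2}$, and $\lambda_N\le1$ gives the first claim. For
$k\ge m_0$, the second claim follows from Theorem~\ref{thm:cond} and
\eqref{eq:cg} with $K=C_1^2L^2$. For $k<m_0$ it holds because the PCG error does
not increase.
\end{proof}

\begin{remark}
The same proof allows a smaller count of exceptional eigenvalues. Call a maximal
connected set of coarse elements with equal $\kappa$ a \emph{plateau}, and call
it a \emph{peak} if no element sharing a face with it has a larger $\kappa$. Let
$m_*$ be the number of peaks with no face on $\partial\Omega$. Each of them
contains a floating subdomain, so $m_*\le m_0$. Redefine $\widetilde V$ by one
vanishing face mean in each of these peaks. Given $T\in\cT_0$, let $\omega$ be the
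connected component of $\{T'\in\cT_0:\kappa_{T'}\ge\kappa_T\}$ that contains $T$.
The plateau of an element of $\omega$ with the largest $\kappa$ is a peak
contained in $\omega$. So for $v\in\widetilde V$ the function $p_0$ has mean zero
on some face in $\omega$, and $\omega$ can replace $\omega_m$ in the proof of
Lemma~\ref{lm:cr}. Thus Theorem~\ref{thm:eff} holds with $m_*$ in place of $m_0$.
\end{remark}

\end{document}
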